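# Recursive Random Embedding Machines Have Polynomial Depth on All Euclidean Data

Claude

*Autonomous unpublished manuscript*

A random embedding machine represents a pattern by its position relative to the perpendicular bisectors of randomly selected pairs of data points. Earlier analyses of such bisectors assume clustered or evenly spread data. We show that in Euclidean space no such assumption is needed if the pairs are drawn recursively, from the current cell and without regard to the labels. Any $M$ points of $R^n$ are then separated from one another at depth $O(n^2\ln M)$ with high probability, and there are data sets for which this is tight within a factor $O(\ln^3 n)$. Keeping the most balanced of $n$ candidates in each cell lowers the depth to $O(n\ln M)$. The underlying geometric fact is that among any $500n+1$ points of $R^n$, two have a bisector that passes strictly between two others. For every $\ell_p$ norm with $p\ne2$, the corresponding number is exponential in $n$. For classes a fixed distance apart in the Euclidean unit ball, a prescribed expected training error is reached at a depth polynomial in $n$ and independent of $M$. The bounds concern the number of units consulted per input, not the number stored.

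## 1 Introduction

How many elementary tests does it take to recognize a pattern when the tests are chosen at random? The question goes back to the random first layer of Rosenblatt's (1958) perceptron. Baram (2001) let the data supply the tests: each of his units finds which of two training points is nearer to the input. Such a unit needs no training and no access to coordinates. He presented the resulting machine as a fast randomized reduction of the nearest-neighbor rule, and he bounded its complexity under a local clustering condition.

The same unit, applied recursively, gives the generalized hyperplane tree of Uhlmann (1991). Variants are used in the Annoy search library (Bernhardsson, 2013) and in comparison-based random forests, whose consistency Haghiri, Garreau, and von Luxburg (2018) studied under a density assumption. The result closest to ours is due to Haghiri, Ghoshdastidar, and von Luxburg (2017), who proved logarithmic depth under a strong expansion-rate condition. Their bound grows with the expansion rate, which is exponential in $n$ for a large set of nearly orthogonal unit vectors and is not bounded by any function of $n$ in general.

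Guarantees for general point sets are known for other splits. These include hyperplanes through $n$ data points in general position (Devroye, King, & McDiarmid, 2009; Devroye & King, 2011) and perturbed median cuts in random directions (Dasgupta & Freund, 2008). Both require coordinates. A bisector has no adjustable threshold, and it may cut off nothing but one of the two points that define it.

We identify the obstruction, which we call a *unanimous set*. In any metric space where such sets have bounded size, a random bisector is balanced with a probability that depends on that size alone. We show that the size is linear in the dimension for the Euclidean norm and exponential for every other $\ell_p$ norm. This determines the worst-case depth of the recursive machine in $R^n$ up to a power of $\ln n$. We also show that its cells shrink at a depth that does not depend on the sample size. We know of no earlier bounds for random bisectors that are polynomial in the dimension and hold for all data. Finally, an example shows that drawing the two points from opposite classes, as in the original machine, can make the depth exponential in $n$.

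## 2 Unanimous Sets

Let $d$ be a metric, and write $D(a,b)=d(a,b)^2$. Unless another norm is named, $R^n$ carries the Euclidean norm $|u|$ and the inner product $(u,v)$. Two distinct points $a,b$, called *pivots*, define a bisector unit whose output on input $u$ is

$$x=\begin{cases}1&\text{if } D(u,a)\le D(u,b)\\-1&\text{if } D(u,a)>D(u,b).\end{cases}\tag{2.1}$$

In $R^n$ this is a linear threshold unit. Our upper bounds do not depend on how ties are resolved.

A finite set $S$ is *unanimous* if any two of its points can be named $a$ and $b$ so that

$$D(u,a)\le D(u,b)\quad\text{for all } u\in S\setminus\{a,b\}.\tag{2.2}$$

Equivalently, no bisector of two points of $S$ has other points of $S$ strictly on both sides. The *unanimity number* of a metric space is the supremum of the sizes of its unanimous sets.

If the inequalities in equation 2.2 are strict, we call $S$ *strictly unanimous*. Every bisector then cuts off a single point. Separating all points of $S$ by their own bisectors therefore takes depth $|S|-1$, however the pivots are chosen.

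**Example 1.** Take the origin and the points $4^{2i-1}e_i$ and $-4^{2i}e_i$, $i=1,\ldots,n$, where $e_i$ are the coordinate vectors. Let $u,a,b$ be distinct points of this set with $|a|<|b|$. Then $D(u,b)\ge|u|^2+|b|^2$. Either $D(u,a)=|u|^2+|a|^2$, or $u$ and $a$ are the two nonzero points on one axis, in which case $|u-a|<|b|$. In both cases $D(u,a)<D(u,b)$, so these $2n+1$ points are strictly unanimous.

This example is extremal up to a constant factor.

**Theorem 1.** *The unanimity number of Euclidean $R^n$ lies between $2n+1$ and $500n$. For each $p\in[1,\infty]$ with $p\ne2$, there is $c_p>0$ such that $R^n$ with the $\ell_p$ norm contains a strictly unanimous set of $\lfloor e^{c_pn}\rfloor$ points.*

No bound on the ratio of the largest to the smallest distance is assumed. The proofs of all the theorems are in the appendix, and the constants have not been optimized.

## 3 Balance of a Random Bisector

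A bisector is *$\epsilon$-balanced* for a finite set $S$ if at least $\epsilon|S|$ points of $S$ lie strictly on each of its sides.

**Theorem 2.** *Let $S$ be a finite set of at least two points in a metric space with unanimity number at most $\kappa$, and let*

$$\epsilon=\frac1{16\kappa}.\tag{3.1}$$

*The bisector of a uniformly selected pair of distinct points of $S$ is $\epsilon$-balanced with probability at least $\epsilon$.*

Together with theorem 1, this gives the following.

**Corollary 1.** *For every finite set of at least two points in $R^n$, a random bisector is $1/(8000n)$-balanced with probability at least $1/(8000n)$.*

The order $1/n$ is optimal for both the balance and the probability, and a single family of data sets shows this for both (see section 5.2).

## 4 Recursive Random Embedding Machines for the Classification of Arbitrary Data

Let $U$ consist of $M\ge2$ distinct labeled points. Initially the whole space is one cell. In each round, every cell containing at least two points of $U$ is split by the bisector of a uniformly selected pair of those points.

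More generally, $k$ independent candidate pairs may be drawn in each cell. The pair that splits the cell's points most evenly is kept and the others are discarded. This is a label-free counterpart of Baram's "perform or die" rule. The plain machine has $k=1$.

The result is a network with two internal layers. The first consists of at most $M-1$ bisector units. The second has a unit for each final cell, computing the "and" of the tests that lead to that cell. An external "or" unit collects the cells of a class. The *depth* of an input is the number of tests leading to its cell, and these are the only bisector units that have to be evaluated. The *mean depth* is the average depth over $U$.

**4.1 A Value for the Depth.** With $\epsilon$ as in equation 3.1, put

$$A=\frac1\epsilon+\frac1{k\epsilon^2}.\tag{4.1}$$

In $R^n$, theorem 1 gives $A=O(n+n^2/k)$.

**Theorem 3.** *Let $U$ lie in a metric space with unanimity number at most $\kappa$, and let $0<P<1$. If*

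$$N\ge A\ln(M^2/P),\tag{4.2}$$

*then, with probability at least $1-P$, every cell contains a single point of $U$ after $N$ rounds. In that event, the machine can realize any labeling of $U$, and every input has depth at most $N$. Moreover, the expected mean depth of the fully grown machine is at most $A\ln M/\ln(1/\epsilon)$.*

With $k=n$, the expected mean depth in $R^n$ is $O(n\ln M/\ln(2n))$. Example 1 shows that at $M=2n+1$ no choice of pivots improves this order.

For the plain machine, the quadratic dependence on the dimension is unavoidable, up to logarithmic factors.

**Theorem 4.** *There is a constant $c>0$ such that for every sufficiently large $n$ there is an integer $M_0$, $2\le M_0\le n^2$, with the following property. For each $M=M_0^L$, $L=1,2,\ldots$, there is a set of $M$ points in $R^n$ on which the plain machine has expected mean depth at least*

$$c\,\frac{n^2\ln M}{\ln^3n}.\tag{4.3}$$

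**4.2 On the Cost of Training and Classification.** A round of training makes at most $kM$ distance comparisons. For $1\le k\le n$, training on any data in $R^n$ therefore takes $O(n^2M\ln(M/P))$ comparisons, with probability at least $1-P$. Classifying an input takes $O(n^2\ln(M/P))$ comparisons when $k=1$ and $O(n\ln(M/P))$ when $k=n$.

Each training point is thus enclosed in a cell with few faces. Its nearest-neighbor cell, in contrast, may have $M-1$ faces, as happens when the other points lie on a sphere around it. The two cells are different, and we do not claim that a new input is led to its nearest neighbor.

**4.3 Local Cells and Independence of the Sample Size.** When the classes lie apart, the cells need only be small. Let $\mu$ be a probability distribution on the unit ball of $R^n$, for instance the empirical distribution of a sample. Grow the plain machine by drawing the pivots independently from the conditional distribution in each cell, conditioned on their being distinct. Cells of zero mass, and cells whose mass is at a single point, are not split. For $r>0$, define

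$$\Psi_N=E\sum_C\inf_{z\in R^n}\mu\{u\in C:|u-z|>r\},\tag{4.4}$$

where $C$ ranges over the cells after $N$ rounds. This is the expected mass left uncovered when each cell is allowed one ball of radius $r$.

**Theorem 5.** *There is an absolute constant $C_0$ such that, for every distribution $\mu$ on the unit ball of $R^n$ and all $r,\eta\in(0,1]$, we have $\Psi_N\le\eta$ whenever*

$$N\ge C_0\left(\frac n\eta\right)^3\ln\frac{2n}r.\tag{4.5}$$

**Corollary 2.** *Suppose that $M\ge2$ labeled examples are drawn independently from a distribution on the unit ball in which points of opposite classes are more than $2r$ apart. Grow the plain machine on the sample for $N$ rounds, with $N$ satisfying equation 4.5, and label each cell by majority. The expected training error is at most $\eta$. The expected probability of misclassification is at most*

$$\eta+\frac KM+\sqrt{\frac{K\ln M}M},\qquad K=2^{N+1}.\tag{4.6}$$

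The depth depends on neither the sample size nor the number or shape of the clusters, and it is logarithmic in their separation. The sample size required by equation 4.6 is exponential in $N$, however. The corollary establishes generalization as $M\to\infty$, but it does not match the sample complexity of the nearest-neighbor rule.

## 5 Examples

By Hoeffding's inequality, two independent uniform vectors in $\{\pm h^{-1/2}\}^h$ have an inner product of absolute value above $1/4$ with probability at most $2e^{-h/32}$. Hence, for every integer $g\le e^{h/64}$, there are $g$ unit vectors in $R^h$ whose pairwise inner products lie in $[-1/4,1/4]$. We call such a set a *code*.

**5.1 Example 2.** This example shows why we draw the pivots recursively and ignore the labels. Take a code of $g=\lfloor e^{(n-1)/64}\rfloor$ vectors $\theta$ in $R^{n-1}$. Let $U^-$ consist of the unit vectors $v=(1/2,\sqrt3\,\theta/2)$, and let $U^+=U^-/4$. The first coordinate separates the classes with a gap of $3/8$, and distinct $v,v'\in U^-$ have inner product in $[1/16,7/16]$.

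For $t,t'\in\{1/4,1\}$,

$$D(tv,t'v')-t^2=t'^2-2tt'(v,v').\tag{5.1}$$

This is less than $1/16$ if $t'=1/4$. It is at least $1/8$ if $t'=1$ and $tv\ne v'$. A bisector of points of opposite classes therefore cuts off its pivot in $U^-$ and nothing else. A recursive machine restricted to such pairs needs depth at least $g$ to separate the classes.

Equation 5.1 also shows that a bisector of two points of the same class gives $v$ and $v/4$ the same output. Thus a single layer of $N$ data bisectors, however chosen, gives identical representations to at least $g-N$ disjoint pairs of opposite class.

Both designs must consult exponentially many units for some input. The plain recursive machine consults $O(n^3)$ with high probability, by theorem 3, although it too must store at least $g$.

**5.2 Example 3.** Take $T=\lfloor n/h\rfloor$ mutually orthogonal subspaces of dimension $h$, with a code of $g$ vectors in each. Scale the vectors of the $j$th code to distinct lengths in $[4^j,1.1\cdot4^j]$, and call them the $j$th *group*. Let $a,b$ be pivots with $|a|<|b|$. A point outside their groups is orthogonal to both, so it is strictly nearer to $a$.

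Suppose that the pivots belong to different groups. For $u$ in the group of $a$, we have $|u-a|<|b|<|u-b|$. For $u\ne b$ in the group of $b$,

$$D(u,b)-D(u,a)=|b|^2-2(u,b)-|a|^2\ge|b|^2\left(1-0.55-(1.1/4)^2\right)>0.\tag{5.2}$$

So the side of $b$, which we call the *small side*, consists of $b$ alone if the pivots are in different groups. Otherwise it is contained in one group, and this case has probability at most $1/T$.

Given $c>0$, take $g=\lfloor e^{h/64}\rfloor$ with $h$ a large enough constant that $1/(gT)<c/n$ for all $n\ge h$. No bisector is then better than $2h/n$-balanced, and a random bisector is $c/n$-balanced with probability at most $2h/n$. Neither order in corollary 1 can be improved.

## 6 Conclusion

The depth needed to separate data by their own bisectors is governed by the unanimity number of the space. This number is of order $n$ in Euclidean space and exponential in $n$ for the other $\ell_p$ norms. Recursive random embedding therefore separates any $M$ points of $R^n$ at depth $O(n^2\ln M)$ with high probability, with no clustering condition, and the exponent 2 cannot be lowered. The exact power of $\ln n$ remains open, as do the best exponents in equation 4.5 and the number of examples needed for generalization.

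## Appendix

For $s\ge0$, call a set *$s$-unanimous* if it satisfies condition 2.2 with $D(u,b)$ replaced by $D(u,b)+s$. Only theorem 5 needs the case $s>0$.

**A.1 Proof of Theorem 1.** The Euclidean lower bound is example 1. The upper bound is the case $r=s=0$ of the following lemma. Its proof adapts the positivity argument for obtuse vectors (Rankin, 1955) and ends with the trace bound on rank (see Alon, 2009).

**Lemma 1.** *Suppose that $g$ points of $R^n$ have pairwise distances greater than $r\ge0$ and form an $s$-unanimous set, where $s\le r^2/(10g^2)$. Then $g\le500n$.*

*Step 1: ordering the points.* Number the points $u_0,\ldots,u_{g-1}$ so that $R_i=\sum_lD(u_l,u_i)$ is nondecreasing, and put $\tau=gs$. We claim that

$$D(u_l,u_i)\le D(u_l,u_j)+\tau\quad\text{for } i<j,\ l\notin\{i,j\}.\tag{A.1}$$

The differences $D(u_l,u_i)-D(u_l,u_j)$, $l\notin\{i,j\}$, sum to $R_i-R_j\le0$. Either all of them are at most $s$, or all are at least $-s$. In the second case, each is at most $gs$. This proves the claim.

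Append $g$ new coordinates, giving $u_i$ the value $\sqrt{i\tau}$ in the $i$th of them and zero in the others. Call the resulting points $w_i$, and translate them so that $w_0=0$. For $i\ne j$ we have $D(w_i,w_j)=D(u_i,u_j)+(i+j)\tau$, so

$$D(w_l,w_i)\le D(w_l,w_j)\quad\text{for } i<j,\ l\notin\{i,j\}.\tag{A.2}$$

Taking $l=0$ shows that the lengths $|w_i|$ are nondecreasing. Taking $i=0$ gives

$$|w_l-w_j|\ge|w_l|,\qquad 2(w_l,w_j)\le|w_j|^2\qquad\text{for } 1\le j<l.\tag{A.3}$$

Let $J=\lfloor(g-1)/2\rfloor$, and put $v_j=w_{2j}-w_{2j-1}$ for $j=1,\ldots,J$. Then $|v_j|\ge|w_{2j}|>0$. We will show that for every $l\le J$,

$$\sum_{j<l}\frac{(v_j,v_l)^2}{|v_j|^2|v_l|^2}\le83.\tag{A.4}$$

*Step 2: a single scale.* Fix $l$, and let $w$ be $w_{2l-1}$ or $w_{2l}$. For $j<l$, put

$$\Delta_j(w)=D(w,w_{2j})-D(w,w_{2j-1})\ge0.$$

For each integer $t$, let $I_t$ be the set of $j<l$ with $2^t\le|w_{2j}|<2^{t+1}$. We consider only the nonempty sets $I_t$. Let $z_t$ be the point $w_{2j}$ with the largest $j\in I_t$, and let $\theta_t=z_t/|z_t|$.

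By equation A.2, $D(w,w_i)$ is nondecreasing for $0\le i\le2l-2$. Therefore

$$\sum_{j\in I_t}\Delta_j(w)\le D(w,z_t)-D(w,0)=|z_t|\left(|z_t|-2(w,\theta_t)\right).$$

The terms on the left are nonnegative, and $|v_j|\ge|z_t|/2$ for $j\in I_t$. Hence

$$\sum_{j\in I_t}\frac{\Delta_j(w)^2}{|v_j|^2}\le4\left(|z_t|-2(w,\theta_t)\right)^2.\tag{A.5}$$

*Step 3: summing over scales.* In decreasing order, the lengths $|z_t|$ are at most $|w|,|w|,|w|/2,|w|/4,\ldots$. Thus $\sum_t|z_t|^2\le\frac73|w|^2$.

Let $\Gamma$ be the Gram matrix of the vectors $\theta_t$. For $t<t'$, equation A.3 gives $\Gamma_{tt'}\le|z_t|/(2|z_{t'}|)\le2^{t-t'}$. So the positive parts of the entries satisfy $\Gamma^+_{tt'}\le2^{-|t-t'|}$ for all $t,t'$. For any real numbers $c_t$,

$$\sum_{t,t'}c_tc_{t'}\Gamma_{tt'}\le\sum_{t,t'}|c_t||c_{t'}|\left(2\Gamma^+_{tt'}-\Gamma_{tt'}\right)\le2\sum_{t,t'}|c_t||c_{t'}|\,2^{-|t-t'|}\le6\sum_tc_t^2,\tag{A.6}$$

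where the middle inequality uses the positive semidefiniteness of $\Gamma$. It follows that $\sum_t(w,\theta_t)^2\le6|w|^2$. Summing equation A.5 and applying Minkowski's inequality, we obtain

$$\sum_{j<l}\frac{\Delta_j(w)^2}{|v_j|^2}\le4\left(\sqrt{7/3}+2\sqrt6\right)^2|w|^2\le166\,|v_l|^2.\tag{A.7}$$

Now $2(v_j,v_l)=\Delta_j(w_{2l-1})-\Delta_j(w_{2l})$ is a difference of two nonnegative numbers. Hence $4(v_j,v_l)^2\le\Delta_j(w_{2l-1})^2+\Delta_j(w_{2l})^2$, and equation A.4 follows from equation A.7.

*Step 4: the rank.* Let $\bar v_j=u_{2j}-u_{2j-1}\in R^n$. Different $v_j$ use disjoint new coordinates, so $(\bar v_j,\bar v_l)=(v_j,v_l)$ for $j\ne l$. Also,

$$|v_j|^2\le|\bar v_j|^2+2g\tau\le|\bar v_j|^2+r^2/5\le1.2\,|\bar v_j|^2.$$

Equation A.4 therefore holds for the vectors $\bar v_j$ with $1.44\cdot83<120$ on the right. The Gram matrix $G$ of the vectors $\bar v_j/|\bar v_j|$ has trace $J$ and rank at most $n$. The Cauchy–Schwarz inequality for its eigenvalues gives

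$$J^2\le n\,\mathrm{tr}\,G^2\le n(J+240J).\tag{A.8}$$

Thus $g\le2J+2\le484n$, which proves the lemma.

*The other norms.* For $p=\infty$, enumerate $\{\pm1\}^n$ as $\sigma^{(1)},\sigma^{(2)},\ldots$, and take the points $i\sigma^{(i)}$. The distance between the $i$th and $j$th points is $i+j$, so the set is strictly unanimous.

Let $1\le p<\infty$, $p\ne2$, and put $\phi(z)=\mathrm{sign}(z)|z|^{p-1}$. Let $\zeta$ equal $2$ with probability $\alpha$ and $-1$ otherwise, where $\alpha$ lies strictly between $1/3$ and $1/(1+2^{p-1})$. Then $E\zeta$ and $E\phi(\zeta)$ have opposite signs.

Let $z,z'\in R^n$ have independent coordinates distributed as $\zeta$. By Hoeffding's inequality, $\sum_l\phi(z_l)z'_l\ge0$ has probability at most $e^{-2c_pn}$ for some $c_p>0$. By the union bound, there are $\lfloor e^{c_pn}\rfloor$ vectors $z^{(i)}$ for which this sum is negative for every ordered pair.

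Put $u_i=t^iz^{(i)}$ and let $t\to\infty$. The norm is differentiable at $z^{(i)}$, and its gradient there is a positive multiple of $(\phi(z^{(i)}_l))_l$. So there are constants $\gamma_{ij}>0$ such that

$$\|u_i-u_j\|_p=\begin{cases}t^i\|z^{(i)}\|_p+t^j(\gamma_{ij}+o(1))&\text{if } j<i\\ t^j(\|z^{(j)}\|_p+o(1))&\text{if } j>i.\end{cases}\tag{A.9}$$

For large $t$ and every $i$, this is strictly increasing in $j\ne i$. The set is therefore strictly unanimous.

**A.2 Proof of Theorem 2.** We show that if balanced bisectors were rare, a small random sample would contain a large unanimous subset.

**Lemma 2.** *Let $r,s\ge0$, let $m\ge2$ be an integer, and put $\epsilon=1/(8m)$. Suppose that every $ms$-unanimous set of at most $m$ points, with pairwise distances greater than $r$, has at most $m/2$ points. Let $\nu$ be a distribution that is finitely supported or is defined on $R^n$. Call a pair $a,b$ exceptional if $d(a,b)\le r$, or if both sets*

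$$\{u:D(u,a)>D(u,b)+s\},\qquad\{u:D(u,b)>D(u,a)+s\}\tag{A.10}$$

*have $\nu$-measure at least $\epsilon$. Then two independent draws from $\nu$ form an exceptional pair with probability at least $2\epsilon$.*

Denote this probability by $q$. For a pair that is not exceptional, draw an arrow $a\to b$ if the first set in equation A.10 has measure less than $\epsilon$, and an arrow $b\to a$ if the second does. At least one arrow is drawn.

Draw $u_1,\ldots,u_m$ independently from $\nu$. Let $V_i$ be the set of indices $j\ne i$ that belong to no exceptional pair of the sample with $u_i$ removed. Any two vertices of $V_i$ are joined by an arrow, so the strongly connected components of this directed graph are linearly ordered.

In each component, select a spanning tree directed into a root and a spanning tree directed out of that root. Also select one arrow from each component to the next. At most $2m$ arrows are selected. Every arrow on $V_i$ can be replaced by a directed path of at most $m$ selected arrows. The selection is made by a fixed rule and does not depend on $u_i$.

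Call $i$ *good* if $u_i$ belongs to no exceptional pair of the sample and if

$$D(u_i,u_j)\le D(u_i,u_l)+s$$

for every arrow $j\to l$ selected for $V_i$. Given the other points, each of these inequalities fails with probability less than $\epsilon$. So $i$ is good with probability at least $1-mq-2m\epsilon$.

If $i,j,l$ are distinct good indices, then $j,l\in V_i$. If also $j\to l$, summing along a path of selected arrows gives $D(u_i,u_j)\le D(u_i,u_l)+ms$. The arrows between $j$ and $l$ do not depend on $i$, so the good points form an $ms$-unanimous set. Their pairwise distances exceed $r$, and hence there are at most $m/2$ of them. Taking expectations,

$$1-mq-\tfrac14\le\tfrac12,\tag{A.11}$$

which gives $q\ge2\epsilon$ and proves the lemma.

For theorem 2, we may take $\kappa$ to be an integer. If $|S|\le1/\epsilon$, the pivots themselves make every bisector $\epsilon$-balanced. Otherwise, apply lemma 2 with $r=s=0$, $m=2\kappa$, and $\nu$ uniform on $S$. Two independent draws coincide with probability less than $\epsilon$. With probability at least $\epsilon$, they are therefore distinct and have an $\epsilon$-balanced bisector. Conditioning on their being distinct can only increase this probability.

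**A.3 Proof of Theorem 3.** Consider a cell whose set $S$ of data points has at least two elements. By theorem 2, the retained split leaves at least $\epsilon|S|$ points on each side with probability at least

$$1-(1-\epsilon)^k\ge1-e^{-k\epsilon}\ge\frac{k\epsilon}{1+k\epsilon}=\frac1{\epsilon A}.\tag{A.12}$$

Such a split separates at least a fraction $2\epsilon(1-\epsilon)\ge\epsilon$ of the pairs in $S$. Let $W_t$ be the number of pairs of data points that share a cell after $t$ rounds. Then $EW_{t+1}\le(1-1/A)EW_t$, and

$$\Pr\{W_N\ge1\}\le M^2e^{-N/A}\le P.\tag{A.13}$$

For the mean depth, follow a uniformly selected point of $U$. Given its current cell, it is uniform in the corresponding set $S$. A split in proportions $\beta,1-\beta$ reduces $\ln|S|$, on average, by the binary entropy of $\beta$. This is nonnegative, and it is at least $\epsilon\ln(1/\epsilon)$ for $\epsilon\le\beta\le1-\epsilon$. By equation A.12, each step has conditional expected reduction at least $\ln(1/\epsilon)/A$. The total reduction is $\ln M$, which gives the stated bound.

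**A.4 Proof of Theorem 4.** Take the set of example 3 with $h=\lceil64\ln n\rceil$ and $g=T=\lfloor n/h\rfloor$. Perturb it slightly so that no point is equidistant from two others. The strict inequalities of that example persist. Call the resulting set $B$, and let $M_0=|B|=T^2$.

Let $U_0$ be a single point, and define

$$U_{L+1}=\{b+\delta Qu:\ b\in B,\ u\in U_L\}.\tag{A.14}$$

This set consists of $T^2$ small copies of $U_L$. Choose the rotation $Q$ so that $(b-b',Q(u-u'))\ne0$ whenever $b\ne b'$ and $u\ne u'$. Almost every rotation qualifies. For sufficiently small $\delta>0$, two properties hold:

1. A bisector with pivots in different copies splits no copy, and it partitions the copies as the corresponding bisector partitions $B$. This holds because $B$ has no ties.
2. A bisector with both pivots in one copy splits no other copy. Indeed, if the pivots are $b+\delta Qu$ and $b+\delta Qu'$, the difference of their squared distances from any point of the copy at $b'$ is $2\delta(b-b',Q(u-u'))+O(\delta^2)$.

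Let $F_L$ be the expected mean depth on $U_L$, and follow a uniformly selected point of $U_{L+1}$. Call a step *internal* if both pivots belong to the copy containing this point. By properties 1 and 2, only internal steps split that copy. Given the past, and given that a step is internal, its pivots are a uniform pair of the remaining points of the copy. The internal steps thus form a run of the plain machine on a similar image of $U_L$, and their expected number is $F_L$.

To count the other steps, start at the root and repeatedly discard the small side. Stop after $t=\lfloor T^2/16\rfloor$ steps. Declare failure and stop if the two pivots fall in the same copy, or if fewer than $T^2/2$ copies remain.

Before failure, the cell consists of at least $T^2/2$ whole copies. The pivots then lie in the same copy with probability at most $2/T^2$, and in copies from the same group with probability at most $2/T$. By example 3, a step discards at most $1+(2/T)T=3$ copies in expectation. The union bound and Markov's inequality bound the probability of failure by

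$$\frac{2t}{T^2}+\frac{3t}{T^2/2}\le\frac12.\tag{A.15}$$

If there is no failure, at least half of the points pass through $t$ steps that are not internal. Hence $F_{L+1}\ge F_L+t/4$, and $F_L\ge Lt/4$. Since $L=\ln M/(2\ln T)$ and $T$ is of order $n/\ln n$, equation 4.3 follows.

**A.5 Proof of Theorem 5.** We use an entropy-increment argument of the kind familiar from correlation rounding (Raghavendra & Tan, 2012). Put

$$m=1000n,\qquad\epsilon=\frac1{8m},\qquad s=\frac{r^2}{160m^3}.$$

By lemma 1, the hypothesis of lemma 2 holds with these values and with $r/4$ in place of $r$.

Consider a cell with conditional distribution $\nu$, and suppose that

$$\psi=\inf_z\nu\{u:|u-z|>r\}>0.$$

We claim that with probability at least $\epsilon\psi^2/16$ over the pivots, both sets in equation A.10 have measure at least $\beta=\epsilon\psi/4$. This event implies that the pivots are distinct, so it suffices to prove the claim for independent pivots.

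Call a point *light* if the closed ball of radius $r/4$ around it has measure less than $\beta$. Let $\lambda$ be the measure of the set of light points.

Suppose first that $\lambda\ge\psi/4$, and apply lemma 2 to $\nu$ conditioned on the light points. Two draws are within distance $r/4$ with probability at most $\beta/\lambda\le\epsilon$. So with probability at least $\epsilon$, both sets have conditional measure at least $\epsilon$. For draws from $\nu$, both sets thus have measure at least $\lambda\epsilon\ge\beta$ with probability at least $\lambda^2\epsilon\ge\epsilon\psi^2/16$.

Suppose next that $\lambda<\psi/4$. The pivots are more than $r$ apart with probability at least $\psi$. With probability at least $\psi/2$, this holds and neither pivot is light. The balls of radius $r/4$ around the pivots then have measure at least $\beta$ each. On each ball, the squared distance to the other pivot exceeds that to the center by more than $r^2/2>s$. This proves the claim.

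Partition the unit ball into at most $(20/s)^n$ measurable pieces of diameter at most $s/4$, which the volume bound on covering numbers permits. Let $u$ be drawn from $\mu$ independently of the machine, and let $Z$ be the piece containing it. The function $D(\cdot,a)-D(\cdot,b)$ is 4-Lipschitz, so a piece that meets one of the sets in equation A.10 lies strictly on that side of the bisector.

Condition on the machine, and on $u$ lying in a cell whose pivots satisfy the event in the claim. Let $x$ be the output of that cell's unit. One value of $x$ has probability at most $1/2$, and that value is forced by a set of values of $Z$ of probability at least $\beta$. The mutual information $I(Z;x)$ is the average divergence of the law of $x$ given $Z$ from the law of $x$. It is therefore at least $\beta$ bits.

Averaging over pivots and cells, round $t+1$ lowers the conditional entropy of $Z$, given the machine and the cell of $u$, by at least

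$$\frac{\epsilon^2}{64}E\psi^3\ge\frac{\epsilon^2}{64}\Psi_t^3,\tag{A.16}$$

where we used Jensen's inequality. The sequence $\Psi_t$ is nonincreasing, since both parts of a cell may keep the ball of their parent. The initial entropy is at most $n\log_2(20/s)$. Summing equation A.16 over $t<N$ gives

$$\Psi_N^3\le\frac{64\,n\log_2(3200m^3/r^2)}{\epsilon^2N}.\tag{A.17}$$

This is at most $\eta^3$ under condition 4.5, for a suitable absolute constant $C_0$.

**A.6 Proof of Corollary 2.** A ball of radius $r$ contains examples of only one class. The training error of the majority labels is therefore at most the sum in equation 4.4 for the empirical distribution. Its expectation is at most $\eta$ by theorem 5.

The rest is a sample compression argument (Littlestone & Warmuth, 1986). The classifier is described by a pair of sample indices at each internal node of a complete binary tree of depth $N$, with equal indices meaning no split, and by a label at each leaf. There are at most $M^K2^{K/2}\le M^{2K}$ descriptions, and each refers to at most $K$ examples.

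For a fixed description, the remaining examples are independent of the classifier. Its probability of misclassification therefore exceeds its training error by at most $K/M+Y$, where $Y$ is $1/M$ times a sum of at most $M$ conditionally independent centered variables, each ranging over an interval of length 1. Hoeffding's lemma gives $Ee^{\lambda Y}\le e^{\lambda^2/(8M)}$ for all $\lambda>0$. Over all descriptions,

$$E\max Y\le\inf_{\lambda>0}\left(\frac{2K\ln M}\lambda+\frac\lambda{8M}\right)=\sqrt{\frac{K\ln M}M},\tag{A.18}$$

which gives equation 4.6.
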